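# Tight Bounds for Triplet Mining Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With noisy labels, triplet loss pulls together samples of different classes. The guarantee of Le and Odobez requires the mined negatives to cancel this pull. We determine how much of it a mining rule can cancel. For $K$ classes, margin $\alpha$ and noise rate $p$, the best semi-hard rule leaves a worst-case residue of order $p/\sqrt{\alpha K}$. If harder negatives are allowed but every eligible positive must be used, the optimal order is $p/(\alpha K)$. Both lower bounds hold at embeddings with zero clean loss, and simple rules attain them. Fixed and random semi-hard mining leave residues that do not vanish as $K$ grows, and neither rule dominates the other. Finally, a variant of fixed semi-hard mining that discards some positives is exactly tolerant for every $p<1-1/K$.

## 1. Introduction

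Triplet loss is usually combined with a mining rule, which selects one negative for each positive pair [2]. When labels are corrupted, two samples of different classes are sometimes treated as a positive pair and pulled together. At other times they are selected as a negative pair and pushed apart. The balance between these effects depends on the rule.

Le and Odobez [1] require the expected push on every such pair to be at least the expected pull. From this they obtain the tolerance condition $p<1-\sqrt{1-1/\eta}-\epsilon(K)$, where $\eta$ describes how unevenly negatives are sampled. They do not compute $\eta$, and they conjecture that random semi-hard mining is more robust than fixed semi-hard mining. This leaves a basic question:

*How much of the pull created by label noise can a mining rule cancel?*

We call the total violation of their requirement, normalized by the number of positive pairs, the *false attraction* $\mathcal A$. It never exceeds $2p$. For rules that use the distances from the anchor and the anchor's observed positives, its worst-case value over embeddings is as follows.

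- For fixed and for random semi-hard mining, it stays bounded away from zero as $K\to\infty$ with a fixed class size.
- For the best semi-hard rule, it is $\Theta(p/\sqrt{\alpha K})$. With $s$ samples per class, this is attained by sampling among the $\lceil s\sqrt{\alpha K}\rceil$ nearest semi-hard negatives.
- For the best rule that mines a triplet whenever one has positive loss, it is $\Theta(p/(\alpha K))$.
- For a rule that may discard positives, it can be zero for all $p<1-1/K$.

The two $\Theta$ bounds are uniform in $s$ and in $\alpha\le0.2$, for $p$ bounded away from 1 and $K\ge C/\alpha^2$. In this range, no rule in those two families has a positive tolerance threshold that is valid for all models.

## 2. Related work

Symmetric classification losses tolerate uniform label noise [3], and the unhinged loss is a convex example [4]. This idea was carried over to embedding losses in [1] and to contrastive losses in [5, 6]. Cui et al. [6] split the noisy contrastive risk into a multiple of the clean risk and a remainder, and obtain tolerance when the remainder is constant. The factor $\lambda^2$ in Section 5 is the multiple they found. Their negatives are drawn independently of the anchor's label, whereas a mining rule divides one pool into positives and negatives. This dependence drives our lower bounds. Levi et al. [7] show that noise makes minimizers of the triplet and margin losses collapse each class to a point.

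The importance of the sampling distribution was stressed in [8], and we use the description of mining as pair weighting from [1, 9]. Sampling negatives from a band of ranks [10], or near the positive [11], has been proposed before. The rules in Section 4.3 are versions of these ideas. Our contribution there is the analysis and the optimal width. We know of no earlier lower bound under label noise that applies to all semi-hard rules.

## 3. Preliminary

### 3.1. Triplet loss and mining rules

As in [1], there are $K$ classes with $s\ge2$ samples each. Put $N=Ks$. An embedding sends the samples to unit vectors, with Euclidean distances $d_{ij}$. We assume that the distances from each sample to the others are distinct. The loss of a triplet with anchor $a$, positive $j$ and negative $k$ is
$$[d_{aj}-d_{ak}+\alpha]_+ .$$
The triplet is *active* if this is positive. We take $0<\alpha\le0.2$; the experiments of [1] use $\alpha=0.2$.

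For an anchor $a$, another sample is *marked* if it has the same observed label as $a$. Let $S$ be the marked set and $\xi_j=\mathbf 1[j\in S]$.

**Definition 1.** A *mining rule* receives the sorted list of distances from the anchor, together with the marks. It assigns to each marked entry at most one unmarked entry, so that the resulting triplet is active. It may be randomized and may depend on $K,s,p,\alpha$.

Selecting an inactive triplet contributes no loss, so we treat it as selecting none.

**Definition 2.** A rule is *complete* if it assigns a negative to every marked $j$ for which an active triplet exists. It is *semi-hard* if it uses only negatives $k$ with $d_{aj}<d_{ak}<d_{aj}+\alpha$, and assigns one whenever one exists.

Both families are 1-1 sampling schemes in the sense of [1]. The *fixed* rule of [1] takes the nearest semi-hard negative, so it is semi-hard. Their *random* rule samples uniformly among all active negatives, so it is complete.

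### 3.2. Label noise

Independently for each sample, the true label $y_i$ is replaced with probability $p\in(0,1-1/K)$ by a uniformly chosen other label. Thus the observed label satisfies
$$\Pr(\hat y_i=c)=b+\lambda\mathbf 1[y_i=c],\qquad b=\frac p{K-1},\quad \lambda=1-Kb .$$
Note that $p/K\le b\le2p/K$ and $(N-s)b=ps$.

### 3.3. Relationship between sample noise and marks

Put $q=(1+\lambda)b\le2b$. Let $a,j,k$ be distinct, with $y_k\ne y_a$. Summing over the value of $\hat y_a$ gives
$$\Pr(j\in S)=q+\lambda^2\mathbf 1[y_j=y_a],\tag{1}$$
$$\Pr(j,k\in S)=(1+2\lambda)b^2+\lambda^2b\big(\mathbf 1[y_j=y_a]+\mathbf 1[y_j=y_k]\big).\tag{2}$$
Subtracting,
$$\Pr(j\in S,\ k\notin S)\ge q-3b^2-b\,\mathbf 1[y_j=y_k].\tag{3}$$

## 4. Triplet mining under label noise

### 4.1. Pair weights and false attraction

**Definition 3.** For an anchor $a$, let $w_{aj}$ be the number of mined triplets with positive $j$ minus the number with negative $j$. Let $W_{aj}$ be its expectation over the noise and the rule. The *false attraction* is
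$$\mathcal A=\frac1{Ns}\sum_{\{a,j\}:\,y_a\ne y_j}[W_{aj}+W_{ja}]_+ .$$

By (1), the expected number of ordered positive pairs is between $N(s-1)$ and $Ns$, which explains the normalization. Also $\mathcal A\le(K-1)q\le2p$. The requirement $\mathcal A=0$ is the negative-pair part of the condition $Q\ge0$ in [1], with the weights computed from the rule.

Let $\hat R$ be the expected total loss of the mined triplets, divided by $Ns$. As in training, the triplets are held fixed when we differentiate. Near the embedding at which they were mined,
$$\hat R=\text{const}+\frac1{Ns}\sum_{a,j}W_{aj}d_{aj}.\tag{4}$$
This gives $\mathcal A$ two meanings.

- **It measures the failure of tolerance.** Suppose the embedded samples are linearly independent. Their Gram matrix is positive definite, so every small change of the distances is realizable. Consider the model with parameter $\theta\in[0,\varepsilon]$ that shortens by $\theta$ exactly the pairs contributing to $\mathcal A$. Then $\theta=0$ is optimal for every clean pair at once, but $\hat R(\theta)=\hat R(0)-\mathcal A\theta$.
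- **It limits where training can stall.** Suppose the expected gradient vanishes. Suppose also that the model has a direction that fixes within-class distances and increases all other distances at speeds in $[\gamma,1]$. By (4), the net repulsion, defined like $\mathcal A$ with negative parts, is then at most $\mathcal A/\gamma$.

### 4.2. Lower bounds

**Proposition 1.** *For every $p_0<1$ there are $c_0,C>0$ such that the following holds whenever $p\le p_0$ and $K\ge C/\alpha^2$.*

*(a) Every semi-hard rule has an embedding with $\mathcal A\ge c_0\,p/\sqrt{\alpha K}$.*

*(b) Every complete rule has an embedding with $\mathcal A\ge c_0\,p/(\alpha K)$.*

*The embedding can be taken linearly independent and with zero loss on all clean triplets. Alternatively, it can be taken in dimension two.*

The proof rests on a tradeoff. If negatives are far in rank from their positives, the pull at one end of the list is left uncompensated. If they are close, a different bias appears. When the anchor receives a wrong label, the members of that class tend to be marked together and cannot serve as negatives for one another. A class concentrated in one part of the list is therefore pushed less than a dispersed class.

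*Proof.* We take $C$ large in terms of $p_0$. In particular $b\le1/4$ and $\lambda\ge\lambda_0:=(1-p_0)/2$.

**Step 1: a random embedding.** Let $G=2$ if $\alpha>0.1$. Otherwise let $G$ be the largest even integer at most $0.2/\alpha$. Then $0.1\le\alpha G\le0.4$. Set $r=\lceil\sqrt{K/G}\rceil$ in case (a) and $r=1$ in case (b), and put
$$L=Gr,\qquad m=\lfloor K/(8L)\rfloor,\qquad H=4ms .$$
For large $C$ we have $K\ge8L$, and hence $H\ge Ks/(4L)$.

We form two *sides*, each with $L$ numbered *blocks* of $H$ samples. On each side, blocks $2i-1$ and $2i$ are filled with $8m$ classes:

- Each of the two blocks receives $2m$ whole classes. Their samples get the sign $\psi_j=+1$.
- The other $4m$ classes are split. Half of them put $\lceil s/2\rceil$ samples in the first block and $\lfloor s/2\rfloor$ in the second, and half do the reverse. Their samples get the sign $\psi_j=-1$.

The signs in each block sum to zero. The two sides share no class and together contain at least $N/2$ samples. On each side, we group the blocks into $G$ *levels* of $r$ consecutive blocks.

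Section A.1 gives each block $H$ positions and places the unused classes. The following holds for any assignment of each block's samples to its positions. Here $a$ is an anchor on one side and $O$ is the opposite side.

- **(G1)** The distance from $a$ to a position in $O$ does not depend on its occupant, and increases with the block number.
- **(G2)** Distances from $a$ to the same level of $O$ differ by less than $\alpha$. Distances to different levels differ by more than $\alpha$. Every sample in $O$ is more than $\alpha$ farther from $a$ than every sample outside $O$.

Assign samples to positions by independent uniform permutations of the blocks. Choose $a$ uniformly from the two sides. Expectations below include these choices. Put $A=4s\,\mathbb E\mathcal A$.

**Step 2: test functions.** By (G2), an active triplet whose negative is in $O$ has its positive in $O$. Therefore
$$\sum_{j\in O}w_{aj}\ge0.\tag{5}$$
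Let $\tau$ assign a number in $[0,1]$ to each sample. For every arrangement, Definition 3 and (5) give
$$Ns\,\mathcal A\ \ge\ \sum_a\sum_{j\in O}\frac{\tau_a+\tau_j}2W_{aj}\ \ge\ \frac12\sum_a\sum_{j\in O}\tau_jW_{aj},$$
where $a$ runs over both sides. Averaging,
$$\mathbb E\sum_{j\in O}\tau_jw_{aj}\le A.\tag{6}$$

**Step 3: positives that leave their block.** Among the marked samples of $O$, let $X_0$ count those with no assigned negative. Let $X_1$ count those whose negative is outside their own block. Put $X=X_0+X_1$.

In case (a), a positive in $O$ has its negative in the same level, in the same or a later block. Take $\tau=1-i/r$ on the $i$-th block of each level. In case (b), the negative is in the same block, in an earlier block, or outside $O$. Take $\tau=i/G$ on block $i$.

Let $\kappa=r$ in case (a) and $\kappa=G$ in case (b). Every triplet contributes a nonnegative amount to the sum in (6), and those counted by $X_1$ contribute at least $1/\kappa$. Hence
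$$\mathbb EX_1\le\kappa A.\tag{7}$$

To bound $X_0$, condition on $a$ and $\hat y_a$. The marks are then independent. Their average probability $\pi_V$ in a block $V\subset O$ satisfies $\pi_V\le b+s/H\le1/2$, and $\mathbb E\pi_V=q\le2b$. By Maclaurin's inequality, $i$ specified positions of $V$ are all marked with conditional probability at most $\pi_V^i$. Different blocks are conditionally independent. So the last $i$ positions of a level are all marked with probability at most $2b\cdot2^{1-i}$.

In case (a), an unassigned positive is followed only by marked samples in its level, so $\mathbb EX_0\le4bG$. In case (b), its whole block is marked, so $\mathbb EX_0\le4bLH2^{-H}$. Since $b\le ps/K$, both cases give
$$\mathbb EX_0\le\varepsilon\,psL/K,\tag{8}$$
with $\varepsilon=4/r$ and $\varepsilon=4H2^{-H}$ respectively. Either value tends to zero uniformly as $C\to\infty$.

**Step 4: the bias inside a block.** For a block $V\subset O$, define
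$$Z_V=\sum_{j\in V}\xi_j,\qquad \Psi_V=\sum_{j\in V}\psi_j\xi_j,\qquad \rho_V=\frac{\Psi_V}{H-Z_V},$$
with $\rho_V=0$ if $Z_V=H$. We claim that
$$\mathbb E[Z_V\rho_V]\ge b\lambda^2s/6.\tag{9}$$

Write $Z_V\rho_V=\Psi_V\phi(Z_V)$, where $\phi(z)=z/(H-z)$ for $z<H$ and $\phi(H)=0$. Condition on $\hat y_a=c$. If class $c$ does not meet $V$, the marks in $V$ are exchangeable and the expectation is zero.

Suppose class $c$ has $n_c\ge1$ samples in $V$, with sign $\psi_c$. This value of $\hat y_a$ has probability $b$. The signs of the other samples of $V$ sum to $-\psi_cn_c$. Pick $j\in V$ in class $c$ and $k\in V$ outside it. By symmetry, the conditional expectation equals
$$\psi_cn_c\,\mathbb E[(\xi_j-\xi_k)\phi(Z_V)]=\psi_cn_c\,\lambda\,g(n_c).$$
Here $g(n)=\mathbb E\phi(1+B_n)$, and $B_n$ is a sum of $H-2$ independent Bernoulli variables, $n-1$ with mean $b+\lambda$ and the others with mean $b$. The equality holds because
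$$\Pr(\xi_j=1,\xi_k=0)-\Pr(\xi_j=0,\xi_k=1)=\lambda .$$

The increments of $\phi$ on $\{0,\dots,H-1\}$ are at least $1/H$, so $g(n+1)-g(n)\ge\lambda/H$. Whole classes and split classes each supply $H/2$ samples of $V$. Summing over $c$,
$$\mathbb E[Z_V\rho_V]\ \ge\ b\lambda\frac H2\big(g(s)-g(\lceil s/2\rceil)\big)\ \ge\ \frac{b\lambda^2\lfloor s/2\rfloor}2 .$$
This proves (9), since $\lfloor s/2\rfloor\ge s/3$.

**Step 5: the rule cannot see the signs.** Taking $\tau=(1+\psi)/2$ in (6) and using (5) gives
$$\mathbb E\sum_{j\in O}\psi_jw_{aj}\le2A.$$
The positives contribute at least $\sum_V\Psi_V-X_0$ to this sum, and $\mathbb E\Psi_V=0$ by (1).

For the negatives, condition on $a$, the observed labels, the arrangement of the anchor's side, the set of marked positions, and the random choices of the rule. By (G1), this determines the input of the rule, and hence the positions it selects. Let $U_V$ be the number of triplets with negative in $V$.

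The unmarked samples of $V$ are still uniformly arranged over the unmarked positions, and their signs sum to $-\Psi_V$. So the negatives in $V$ contribute $U_V\rho_V$ in conditional expectation. Consequently
$$2A\ge\sum_V\mathbb E[U_V\rho_V]-\mathbb EX_0.\tag{10}$$

Let $Z=\sum_VZ_V$. From $|\Psi_V|\le\min(Z_V,H-Z_V)$ we get $|\rho_V|\le2Z/H$. Also $\sum_V|U_V-Z_V|\le2X$. Replacing each $U_V$ by $Z_V$ in (10) thus costs at most $4\,\mathbb E[XZ]/H$.

We have $Z\le s\mathbf 1[\hat y_a\ne y_a]+Y$, where $Y$ counts the marked samples of $O$ whose label is corrupted. Given $a$ and $\hat y_a$, the variable $Y$ is binomial with mean $\mu\le ps$. Its third moment is at most $\mu^3+3\mu^2+\mu\le5ps^3$. Hence $\mathbb EZ^3\le4(ps^3+5ps^3)$. Since $X\le Z$, Cauchy–Schwarz gives
$$\mathbb E[XZ]\le\sqrt{\mathbb EX\;\mathbb EZ^3}\le5\sqrt{ps^3\,\mathbb EX}.$$
Combining this with (8)–(10), $b\ge p/K$ and $H\ge Ks/(4L)$,
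$$2A\ge\frac LK\Big(\frac{\lambda_0^2\,ps}6-80\sqrt{ps\,\mathbb EX}-\varepsilon ps\Big).\tag{11}$$

**Step 6: conclusion.** Define $\delta$ by $80\sqrt{2\delta}=\lambda_0^2/12$. Take $C$ so large that $\varepsilon\le\min(\delta,\lambda_0^2/24)$.

If $A\le\delta ps/\kappa$, then (7) and (8) give $\mathbb EX\le2\delta ps$, and (11) gives $A\ge\lambda_0^2psL/(48K)$. So in all cases
$$\mathbb E\mathcal A\ge\frac p4\min\Big(\frac\delta\kappa,\ \frac{\lambda_0^2L}{48K}\Big).$$
In case (a), both $1/\kappa$ and $L/K$ are at least $\frac12\sqrt{G/K}$. In case (b), both are at least $G/K$, because $K\ge G^2$. Finally $G\ge0.1/\alpha$, and some arrangement has $\mathcal A\ge\mathbb E\mathcal A$. ∎

### 4.3. Rules that attain the bounds

**Definition 4.** The *window rule* of width $h$ samples uniformly among the $h$ nearest semi-hard negatives, or among all of them if there are fewer.

The *bin rule* divides distances into bins $[i\alpha,(i+1)\alpha)$ and samples uniformly among the unmarked entries in the positive's bin. If there are none, it takes any available active negative.

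The first rule is semi-hard and the second is complete. Neither needs to know $p$.

**Proposition 2.** *Let $K\ge1/\alpha$. For every embedding and every $p<1-1/K$:*

*(a) the window rule with $h=\lceil s\sqrt{\alpha K}\rceil$ has $\mathcal A\le31\,p/\sqrt{\alpha K}$;*

*(b) the bin rule has $\mathcal A\le18\,p/(\alpha K)$.*

*Proof.* It suffices to bound $\frac1s\sum_{k:\,y_k\ne y_a}[W_{ak}]_+$ for each anchor $a$. Each of these $W_{ak}$ is at most $q\le2b$.

Suppose there are $h$ other samples $j$, each of which selects $k$ with probability at least $1/h$ whenever $j$ is marked and $k$ is not. Then (3) gives
$$W_{ak}\le q-\frac1h\sum_j\big(q-3b^2-b\,\mathbf 1[y_j=y_k]\big)\le3b^2+\frac{bs}h.\tag{12}$$

(a) Index the samples by their rank from $a$. Inequality (12) applies with the $h$ predecessors of $k$, unless $k\le h$ or $d_{ak}-d_{a,k-h}\ge\alpha$. By telescoping, $\sum_{k>h}(d_{ak}-d_{a,k-h})\le2h$. So there are at most $h+2h/\alpha\le3h/\alpha$ exceptions, and
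$$\mathcal A\le3pb+\frac{ps}h+\frac{6bh}{\alpha s}.$$
Now use $b\le2p/K$ and $s\sqrt{\alpha K}\le h\le2s\sqrt{\alpha K}$.

(b) In a bin with $h+1\ge2$ entries, (12) applies with the other $h$ entries. The terms $bs/h$ sum to at most $2bs$ over the bin. A bin with one entry contributes at most $2b$. There are at most $3/\alpha$ bins, so $\mathcal A\le3pb+6b/\alpha\le18p/(\alpha K)$. ∎

## 5. Exact tolerance under label noise

Proposition 1 concerns rules that use every eligible positive. Without this requirement, the noise can be cancelled exactly.

**Definition 5.** The *cyclic rule* orders each bin by distance and closes it into a cycle. In a bin with an unmarked entry, it assigns to the first member of each maximal run of marked entries the unmarked entry that follows the run. All other positives are discarded.

These triplets are active, since the positive and the negative share a bin. Except for runs that reach the end of a bin, they are also selected by fixed semi-hard mining. If $j^-$ is the cyclic predecessor of $j$, then
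$$w_{aj}=\xi_j-\xi_{j^-}.\tag{13}$$

In the next statement, the true classes may have arbitrary sizes, including zero.

**Proposition 3.** *Let $K\ge4$. Fix a rule, an anchor and its list of distances. Let $w(S)$ be the mean weight vector when the marked set is $S$. The following are equivalent.*

1. *For some $p\in(0,1-1/K)$ and all true labelings, $W_{aj}\le0$ whenever $y_j\ne y_a$.*
2. *$w(S)=\sum_{j\in S}w(\{j\})$ for every $S$.*
3. *For all $p\in(0,1-1/K)$ and all true labelings, $(W_{aj})_j$ is $\lambda^2$ times the noise-free weight vector.*

*The cyclic rule satisfies these conditions.*

*Proof.* Assume 2. No triplet exists when every entry is marked, so $\sum_jw(\{j\})=0$. By (1), the expected weight vector is
$$\sum_j\big(q+\lambda^2\mathbf 1[y_j=y_a]\big)w(\{j\})=\lambda^2w(\{j\ne a:y_j=y_a\}).$$
This is 3. Noise-free weights of negatives are nonpositive, so 3 implies 1.

Assume 1, and consider labelings in which the anchor is alone in its class. The $W_{aj}$ are then nonpositive and sum to zero, so they all vanish.

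Let $F(T)=\mathbb E\,w(S)$, where $S$ contains each $j$ independently with probability $b+\lambda\mathbf 1[j\in T]$. Conditioning on $\hat y_a$, we find that every partition $(T_c)_{c\ne y_a}$ of the entries satisfies
$$(1-p)F(\emptyset)+b\sum_{c\ne y_a}F(T_c)=0.$$
For disjoint $T,T'$, compare the partitions $(T,T',\text{rest})$ and $(T\cup T',\emptyset,\text{rest})$. This gives
$$F(T\cup T')+F(\emptyset)=F(T)+F(T'),$$
so $F$ is an affine function of the indicator of $T$.

The multilinear extensions of $F$ and $w$ are related by the invertible substitution $\xi_j=b+\lambda z_j$. Hence $w$ is affine too. Since $w(\emptyset)=0$, condition 2 follows.

The cyclic rule satisfies 2 by (13). ∎

Thus, for every differentiable model, the expected noisy gradient of the cyclic rule is $\lambda^2$ times its clean gradient. After rescaling the step size, descent along the two produces the same iterates. The range of $p$ is optimal, since at $p=1-1/K$ the observed labels are independent of the true ones.

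The proposition also shows that the pairwise condition, when required for each anchor and all labelings, has no intermediate threshold. It holds at every noise rate in this range or at none.

## 6. Examples: fixed and random semi-hard mining

We now compare the two rules of [1].

**Proposition 4.** *Fix $s$, $\alpha$ and $p\in(0,1)$, and let $K\to\infty$ through even values. There are embeddings $f_1,f_2$ with zero clean loss whose false attractions are as follows.*

| | Fixed rule | Random rule |
|---|---|---|
| $f_1$ | $\frac ps\sum_{i=2}^s(1-p)^i+O(1/K)$ | $O(1/K)$ |
| $f_2$ | $O(1/K)$ | at least $\frac{2p-p^2}4-O(1/K)$ |

The proof is in Section A.2. In $f_1$, the classes are nearly equidistant and appear one after another in each anchor's list. In $f_2$, there are two distance scales and the classes are interleaved.

The ordering conjectured in [1] holds for $f_1$ and is reversed, by a factor of order at least $K$, for $f_2$. With robustness measured by the pairwise condition, the conjecture is therefore false in general.

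## 7. Discussion

**Choosing the window.** A narrow window suffers when a class is marked as a group. A wide window leaves the start of the list uncompensated. The width $s\sqrt{\alpha K}$ balances the two effects, and no more elaborate semi-hard rule improves the order.

**Allowing slightly harder negatives.** Negatives a little closer than the positive let the pull and the push cancel in both directions. This improves the optimal residue from $p/\sqrt{\alpha K}$ to $p/(\alpha K)$.

**Starting from a good model.** The lower bounds hold at zero clean loss. A perfect initialization therefore does not guarantee a smaller bias.

**Scope.** As in [1], we average over the label noise. The results concern the expected gradient in the worst case over embeddings, and they do not bound final retrieval accuracy. The lower bounds do not cover methods that use more information than Definition 1 allows, such as clustering the samples to repair their labels.

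## 8. Conclusion

We have determined, up to constant factors, how much noise-induced attraction semi-hard and complete mining rules must leave. The two standard rules miss these optima by factors that grow with the number of classes. Exact tolerance up to $p<1-1/K$ is possible with the hinge loss once some positives are discarded. Whether the same rates govern the retrieval error of trained models remains open.

## A. Supplementary Material

### A.1. Positions in Step 1, Section 4.2

Put $\Delta=\pi/(4G-3)$. We place the levels at the following angles:

- the first side at $0,\Delta,\dots,(G-1)\Delta$;
- the second side at $(2G-1)\Delta,\dots,(3G-2)\Delta$.

The unused classes go to angle $G\Delta$. On each side, blocks are numbered starting from the end nearest the other side.

Perturb these angles by arbitrarily small amounts to obtain one position per sample. Do this so that the blocks occupy disjoint arcs in the order of their numbers, and all angular differences are distinct. A sample of class $c$ at angle $t$ is embedded as
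$$\sqrt{0.7}\,(\cos t,\sin t)\oplus\sqrt{0.3}\,e_c,\tag{14}$$
where $e_1,\dots,e_K$ are orthonormal.

Samples of different classes at angular distance $t$ are at distance
$$D(t)=\sqrt{2-1.4\cos t}>0.77 .$$
A class occupies at most two adjacent levels and $\Delta\le\pi/5$, so its diameter is less than $0.52$. Every clean triplet therefore has zero loss. Property (G1) holds because $D$ is increasing on $[0,\pi]$.

For (G2), consider the unperturbed angles. The opposite levels lie at consecutive multiples of $\Delta$ from the anchor, within $[G\Delta,(3G-2)\Delta]$. Every other sample is at least $\Delta$ nearer in angle than the first of them. So it suffices to show
$$D((i+1)\Delta)-D(i\Delta)>\alpha\qquad\text{for }G-1\le i\le3G-3 .$$
In this range $(i+\frac12)\Delta\in[\pi/4,3\pi/4]$. As $D<1.85$, the difference equals
$$\frac{2.8\,\sin((i+\frac12)\Delta)\sin(\Delta/2)}{D((i+1)\Delta)+D(i\Delta)}\ \ge\ 0.53\sin\frac\pi{8G}\ >\ \frac{0.2}G .$$
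This settles $\alpha\le0.1$. For $\alpha>0.1$ we have $G=2$. The four distances are then $0.931$, $1.252$, $1.560$ and $1.770$ to three decimals, and all gaps exceed $0.2$.

To obtain linear independence, replace the Gram matrix $\Gamma$ by $(1-\zeta)\Gamma+\zeta I$ for a small $\zeta>0$. This applies one increasing function, close to the identity, to all distances. The properties above are preserved.

For dimension two, use $(\cos t,\sin t)$ in place of (14). The gaps are then at least $4\cos(3\pi/8)\sin(\Delta/4)$. This exceeds $0.2/G$ for every $G\ge2$, and it exceeds $0.2$ for $G=2$.

### A.2. Proof of Proposition 4, Section 6

**The embeddings.** For $f_1$, start with each class at its own orthonormal vector. For $f_2$, start from (14), with angle $0$ for even classes and $\pi/2$ for odd classes. The between-class distances form one level at $\sqrt2$ in the first case. They form two levels, at $\sqrt{0.6}$ and $\sqrt2$, in the second.

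Make the Gram matrix positive definite as in Section A.1. All sufficiently small symmetric perturbations of the distances are now realizable.

Index the samples by $(c,t)\in\mathbb Z_K\times\mathbb Z_s$, where $c$ is the class. For a pair of samples put $u=(c+c')\bmod K$ and $v=(t+t')\bmod s$. Increase its distance by a tiny multiple of $su+v$ for $f_1$, and of $Kv+u$ for $f_2$.

In $f_1$, each class is contiguous in the anchor's list. A between-class pair has position $v+1$ within that stretch, seen from either endpoint. In $f_2$, consecutive entries of a level belong to different classes.

**The fixed rule.** Levels do not interact. Number one level $1,\dots,n$. Let $M_j$ be the length of the run of marked entries ending at $j$, with $M_0=0$. Then
$$w_{aj}=M_j-M_{j-1}-\mathbf 1[j,\dots,n\text{ are all marked}].$$

A stretch of $i\ge2$ entries in one class is entirely marked with probability $b(1-p)^i+(1-b)b^i$. If the stretch meets two classes, the probability is at most $3b^2$ by (2). It is also at most $b^{i-s}$, since at most $s$ entries have true label $\hat y_a$.

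Let $\nu_j$ be the length of the longest single-class stretch ending at $j$. Summing over $i$,
$$\mathbb EM_j=q+b\sum_{i=2}^{\nu_j}(1-p)^i+O(K^{-2})\qquad(j\ge1).$$
The first entry and the last $s$ entries of a level have $|W_{aj}|=O(1/K)$, and affect $\mathcal A$ by $O(1/K)$. For all other entries, the indicator above has mean $O(K^{-2})$.

In $f_2$, every $\nu_j$ equals 1. The remaining entries thus have $|W_{aj}|=O(K^{-2})$, and $\mathcal A=O(1/K)$.

In $f_1$, the remaining entries have $W_{aj}=b(1-p)^{\nu_j}+O(K^{-2})$ if $\nu_j\ge2$, and $W_{aj}\le O(K^{-2})$ if $\nu_j=1$. The value $\nu_j=v+1$ is the same from both endpoints. Summing over pairs and using $(K-1)b=p$ gives the stated value.

**The random rule.** In $f_1$, each marked sample outside the anchor's class selects any given unmarked sample with probability at least $1/N$. By (3), for $y_k\ne y_a$,
$$W_{ak}\le q-\frac{(N-s-1)(q-3b^2)-bs}N=O(K^{-2}).$$
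Hence $\mathcal A=O(1/K)$.

In $f_2$, the far level has $N/2$ entries. Let $Z$ be the number of them that are marked. Only these positives can select a far negative, and each samples uniformly among all unmarked entries. Therefore
$$\sum_{j\text{ far}}w_{aj}\ge Z\,\frac{N/2-1-|S|}N .$$
By (1) and (2), $\mathbb EZ=qN/2$ and $\mathbb E[Z(1+|S|)]=O(1)$. Being far is a symmetric relation, so
$$\mathcal A\ge\frac{qK}4-O(1/K)=\frac{2p-p^2}4-O(1/K).\qquad∎$$
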